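\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bigO}{\mathcal O}
\newcommand{\HIbar}{\overline{HI}}
\newcommand{\Nk}{\mathcal N_\kappa}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bfseries Optimal Iteration Complexity of High-Order Algorithms for Pareto-Front Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study how many iterations are needed to reconstruct the Pareto front of $m$ non-convex objectives with Lipschitz continuous $p$th derivatives. For their algorithm HOP, Cristofari, De Santis, Lucidi and Liuzzi proved bounds of $\bigO(\eps^{-m(p+1)/p})$ iterations and $\bigO(|X(\eps)|\eps^{-m(p+1)/p})$ evaluations to obtain a set of $\eps$-approximate Pareto-stationary points, where $X(\eps)$ is the largest set generated. We give an algorithm that needs $\bigO(\eps^{-(2-1/m)(p+1)/p})$ iterations and $\bigO(\eps^{-m(p+1)/p})$ evaluations, and that reaches a stronger conclusion under a weaker assumption. Every returned point is $\eps$-approximate Pareto-stationary and, in addition, all regularized steps from the returned set, taken together, increase its hypervolume by only $\bigO(\eps^{(p+1)/p})$. If the hypervolume tolerance is kept fixed, both bounds become $\bigO(\eps^{-(p+1)/p})$. We prove that these iteration bounds are optimal among all algorithms, including randomized ones that evaluate many points in parallel. Finally, we show that HOP can need $\Omega(\eps^{-m(p+1)/p})$ iterations and exponentially many evaluations.

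\bigskip
\noindent\textbf{MSC subject classifications.} 90C29. 90C30. 90C60. 65Y20.

\section{Introduction}
We are interested in approximating the Pareto front of
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
where $m\ge2$ and the functions $f_i\colon\R^n\to\R$ are smooth but need not be convex.

The cost of computing one $\eps$-approximate Pareto-stationary point is well understood. The steepest descent method of~\cite{FS} takes $\bigO(\eps^{-2})$ iterations~\cite{FVV}, and regularized models of order $p$ reduce this to $\bigO(\eps^{-(p+1)/p})$~\cite{CDM}. The latter is also the single-objective rate~\cite{BGMST}, which is optimal in high dimension~\cite{CDHS}, even with parallel evaluations~\cite{ZHTS}.

The known bounds are much larger for methods that maintain a growing set of nondominated points. Their analysis goes back to~\cite{CDGR} and charges each iteration to one small cube of newly dominated objective vectors, so that the exponent is multiplied by $m$. Set-wise bounds based on the hypervolume were obtained for Front Descent methods in~\cite{LMP} and for derivative-free methods in~\cite{LL}, where the dependence on the tolerance is $\eps^{-2m}$. The closest work to ours is that of Cristofari, De Santis, Lucidi and Liuzzi~\cite{HOP}. Their algorithm HOP applies a regularized search of order $p$ to every non-stationary point of the current set, and enlarges the set with rejected trial points. By~\cite[Theorem~1]{HOP}, an iteration in which all searches end at $\eps$-approximate Pareto-stationary points is reached within
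\begin{equation}\label{old}
\bigO(\eps^{-m(p+1)/p})\ \text{iterations}\quad\text{and}\quad \bigO(|X(\eps)|\,\eps^{-m(p+1)/p})\ \text{evaluations}.
\end{equation}
Here $X(\eps)$ is the largest set generated, and its size is not bounded in~\cite{HOP}. We know of no later improvement of~\eqref{old}.

Some care is needed in deciding what an improvement should deliver. Independent descents from the initial points make every point stationary in $\bigO(\eps^{-(p+1)/p})$ iterations, but they give up the exploration of the front. We therefore keep the stationarity of every point and add a requirement that enforces exploration. The \emph{hypervolume gap} of the returned set, that is, the volume that can be gained by all regularized steps from all of its points, must be small. We determine the optimal order of the number of iterations for this stronger goal, and it is smaller than~\eqref{old} for all $m\ge2$ and $p\ge1$.

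The idea is to admit new points in batches. A batch is admitted only when all current points are approximately stationary, and only if it adds a volume of at least $\gamma$. Its points are then refined simultaneously. If this takes $t$ iterations, a volume of order $(t\eps^{(p+1)/p})^m$ is gained as well. Short refinements are paid for by the first volume and long ones by the second. Hence the average gain per iteration is at least of order $\gamma^{1-1/m}\eps^{(p+1)/p}$ for the tolerances considered below.

Several ingredients come from earlier work. The regularized search is a simplified version of the one in~\cite{HOP}. Alternating refinement with exploration, and stopping on a small hypervolume improvement, appear in~\cite{LMP}. Grids in the image space are classical~\cite{LTDZ,PY}. Our gap is a quantitative relative of the Pareto local optimum sets of~\cite{PSS} and of the optimality conditions for sets in~\cite{CDL}. The lower bounds build on the chain functions of~\cite{CDHS}, on their parallel version in~\cite{ZHTS}, and on the interpolation technique of~\cite{CGT}.

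\subsection{Main Contributions}
Our results are the following.
\begin{enumerate}
\item We introduce Algorithm BHOP. For $\eps^{(p+1)/p}\le\gamma\le1$, it returns a set of $\eps$-approximate Pareto-stationary points with hypervolume gap $\bigO(\gamma)$ after
\[
\bigO(\gamma^{-(m-1)/m}\eps^{-(p+1)/p})\ \text{iterations}\quad\text{and}\quad\bigO(\gamma^{-(m-1)}\eps^{-(p+1)/p})\ \text{evaluations}
\]
(Theorem~\ref{th:main} and Corollary~\ref{cor:main}). Even for $\gamma=\eps^{(p+1)/p}$, the factor $m$ in the iteration exponent of~\eqref{old} becomes $2-1/m$, and $|X(\eps)|$ disappears from the evaluation bound. No upper bound on the objectives is assumed.
\item We prove that this iteration bound is optimal, jointly in $\eps$ and $\gamma$, among randomized parallel algorithms with access to derivatives of all orders (Theorem~\ref{th:lower}).
\item We prove that HOP attains the iteration bound in~\eqref{old} and can use $2^{\Omega(\eps^{-m(p+1)/p})}$ evaluations (Theorem~\ref{th:hop}). Thus our bounds cannot be obtained by a sharper analysis of HOP.
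\end{enumerate}
As in~\cite[Theorem~1]{HOP}, polynomial models are minimized globally and the cost of doing so is not counted. Unlike HOP, our algorithm takes the tolerances and the reference point as inputs.

\subsection{Notation and contents}
Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm or the tensor norm it induces, $e_i$ is the $i$th unit vector, and $\one=(1,\ldots,1)^T$. A point $x$ \emph{weakly dominates} $y$ if $F(x)\le F(y)$, and \emph{dominates} $y$ if also $F(x)\ne F(y)$. An \emph{evaluation} returns $F$ and its derivatives up to order $p$ at one point. Constants hidden in $\bigO$ and $\Omega$ do not depend on $n$ or on the tolerances.

Section~\ref{sec:prel} defines the hypervolume gap, and Section~\ref{sec:models} treats the regularized models. Algorithm BHOP is analyzed in Section~\ref{sec:bhop}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

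\section{Preliminaries}\label{sec:prel}
We fix an integer $p\ge1$, a finite non-empty initial set $X_0\subset\R^n$, and a reference point $\rho\in\R^m$ with $F(x)<\rho$ for all $x\in X_0$. The following is assumed throughout.

\begin{assumption}\label{ass}
There are $L,\Delta>0$ such that, for all $i=1,\ldots,m$ and $x,y\in\R^n$,
\[
\|\nabla^pf_i(x)-\nabla^pf_i(y)\|\le L\|x-y\|\qquad\text{and}\qquad f_i(x)\ge\rho_i-\Delta .
\]
\end{assumption}
Neither $L$ nor $\Delta$ is known to the algorithm. In~\cite[Assumption~1]{HOP} it is also required that $F$ be bounded above on the points not dominated by an initial point, and $\rho$ is placed above that bound. This choice of $\rho$ is allowed here, but it is not needed.

The norm of the steepest common descent direction $v(x)$ of~\cite{FS} is
\begin{equation}\label{v}
\|v(x)\|=\min\Bigl\{\Bigl\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Bigr\|:\ \lambda\ge0,\ \sum_{i=1}^m\lambda_i=1\Bigr\}.
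\end{equation}
It vanishes exactly at Pareto-stationary points. We call $x$ \emph{$\eps$-stationary} if $\|v(x)\|\le\eps$.

For $A\subseteq\R^m$, the dominated region and the hypervolume indicator are
\[
D(A):=\{b\in\R^m:\ a\le b\le\rho\ \text{for some }a\in A\},\qquad HI(A):=\vol(D(A)).
\]
We write $\HIbar:=HI(F(\R^n))\le\Delta^m$.

\subsection{The hypervolume gap}
Stationarity of each point says nothing about the trade-offs that are missing from a set. The next definition measures those that are locally available.

\begin{definition}[Hypervolume gap]
Given $\kappa>0$ and a finite non-empty set $X\subset\R^n$, let
\[
\Nk(X):=\{F(y)+\kappa\dist(y,X)^{p+1}\one:\ y\in\R^n\},\qquad
\Gamma_\kappa(X):=HI(\Nk(X))-HI(F(X)).
\]
\end{definition}
Since $F(X)\subseteq\Nk(X)$, the gap is nonnegative. It lets each point of $X$ take any number of steps at once, including steps that worsen some objectives.

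\begin{definition}[Stationary front]\label{def:front}
Given $\kappa>0$, a finite set $X$ is an $(\eps,\gamma)$-stationary front if
\begin{enumerate}[label=(\alph*),nosep]
\item each point of $X_0$ is weakly dominated by a point of $X$;
\item each point of $X$ is $\eps$-stationary;
\item $\Gamma_\kappa(X)\le\gamma$.
\end{enumerate}
\end{definition}
HOP does not ensure (c), since it stops at once if $X_0$ is a single Pareto-stationary point. The next result is not used in the complexity proofs. It explains why $\gamma=\eps^{(p+1)/p}$ is the natural tolerance: in the convex case it yields an $\bigO(\eps)$ error with respect to the whole Pareto front.

\begin{proposition}\label{prop:convex}
Let all $f_i$ be convex and let $\mathcal L:=\{x:F(x)\le\rho\}$ have finite diameter $R$. If $X\subseteq\mathcal L$ is finite, $H:=HI(F(X))>0$ and $\Gamma_\kappa(X)\le\gamma$ with $\gamma\in(0,1]$, then
\[
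\HIbar-H\le\frac{\HIbar}{H}\bigl(1+m\Delta^{m-1}\kappa R^{p+1}\bigr)\gamma^{p/(p+1)}.
\]
\end{proposition}
\begin{proof}
Let $t=\gamma^{1/(p+1)}$ and $U=(1-t)D(F(X))+tD(F(\mathcal L))\subseteq[\rho-\Delta\one,\rho]$. The Brunn--Minkowski inequality states that $\vol((1-t)A+tB)\ge\vol(A)^{1-t}\vol(B)^t$ for non-empty compact sets. Hence
\[
\vol(U)\ge H+tH\log(\HIbar/H)\ge H+t(H/\HIbar)(\HIbar-H).
\]
By convexity, each $b\in U$ satisfies $b\ge F(x+t(y-x))$ for some $x\in X$ and $y\in\mathcal L$. So, with $\zeta=\kappa(tR)^{p+1}$, we have $b+\zeta\one\in D(\Nk(X))$ whenever $b\le\rho-\zeta\one$. The other points of $U$ have volume at most $m\Delta^{m-1}\zeta$. Therefore $\vol(U)\le H+\gamma+m\Delta^{m-1}\zeta$, and the claim follows on dividing by $t$.
\end{proof}

The algorithm measures volumes on a grid. Given a mesh size $\nu>0$, define
\[
\mathcal G:=\{\rho-\nu z:\ z\in\{1,2,\ldots\}^m\},\qquad G(A):=\mathcal G\cap D(A).
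\]

\begin{lemma}\label{lem:grid}
If $a\ge\rho-\Delta\one$ for all $a\in A$, then $\nu^m|G(A)|\le HI(A)\le\nu^m|G(A)|+m\Delta^{m-1}\nu$.
\end{lemma}
\begin{proof}
The cubes $[w,w+\nu\one)$, $w\in G(A)$, are disjoint subsets of $D(A)$. Conversely, each $b\in D(A)$ with $b\le\rho-\nu\one$ lies in $(w-\nu\one,w]$ for some $w\in G(A)$. The rest of $D(A)$ is covered by $m$ slabs of volume at most $\Delta^{m-1}\nu$.
\end{proof}

\section{High-order regularized models}\label{sec:models}
Let $\mathcal T_i(x,s)$ be the Taylor polynomial of degree $p$ of $s\mapsto f_i(x+s)$. Assumption~\ref{ass} gives the standard estimates (see~\cite{BGMST,HOP})
\begin{equation}\label{taylor}
|f_i(x+s)-\mathcal T_i(x,s)|\le\frac L{p!}\|s\|^{p+1},\qquad
\|\nabla f_i(x+s)-\nabla_s\mathcal T_i(x,s)\|\le\frac L{(p-1)!}\|s\|^p.
\end{equation}
For $\sigma>0$, let $M_\sigma(x,s)\in\R^m$ have entries $\mathcal T_i(x,s)+\frac\sigma{p!}\|s\|^{p+1}$. Then
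\begin{equation}\label{sandwich}
F(x+s)+\frac{\sigma-L}{p!}\|s\|^{p+1}\one\ \le\ M_\sigma(x,s)\ \le\ F(x+s)+\frac{\sigma+L}{p!}\|s\|^{p+1}\one .
\end{equation}
All our subproblems have the form
\begin{equation}\label{sub}
\min_{s\in\R^n}\ \max_{i=1,\ldots,m}\ \bigl(M_\sigma(x,s)-w\bigr)_i
\end{equation}
for a target $w\in\R^m$, and they have a solution by coercivity. The target $w=F(x)$ gives the subproblem of~\cite{HOP} and is used in the following Regularized Search (RS). Other targets will be used to move along the front. The parameters $\sigma_0>0$ and $\eta,\delta\in(0,1)$ are fixed from now on.

\begin{algorithm}[ht]
\caption{\texttt{RS}$(x)$}
\begin{algorithmic}[1]
\For{$\sigma=\sigma_0,\ \sigma_0/\delta,\ \sigma_0/\delta^2,\ldots$}
\State let $s$ solve~\eqref{sub} with $w=F(x)$, and evaluate $x+s$
\State \textbf{if} $F(x+s)\le F(x)-\eta\frac{\sigma}{p!}\|s\|^{p+1}\one$ \textbf{then return} $x+s$
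\EndFor
\end{algorithmic}
\end{algorithm}

Define
\begin{equation}\label{consts}
\begin{gathered}
\sigma^{\max}:=\max\Bigl\{\sigma_0,\frac L{\delta(1-\eta)}\Bigr\},\qquad
n_F:=1+\Bigl\lfloor\log_{1/\delta}\frac{\sigma^{\max}}{\sigma_0}\Bigr\rfloor,\\
c:=\frac{\eta\sigma_0}{p!}\Bigl(\frac{(p+1)\sigma^{\max}+pL}{p!}\Bigr)^{-(p+1)/p}.
\end{gathered}
\end{equation}
The next result is essentially~\cite[Propositions~6--8]{HOP}. We include the short proof for our version of the search.

\begin{proposition}\label{prop:rs}
The RS procedure makes at most $n_F$ evaluations and returns a point $x^+$ with
\[
F(x^+)\le F(x)-c\|v(x^+)\|^{(p+1)/p}\one .
\]
\end{proposition}
\begin{proof}
Comparison with $s=0$ gives $M_\sigma(x,s)\le F(x)$. By~\eqref{sandwich}, the test is then passed whenever $\sigma\ge L/(1-\eta)$. So all values tried are at most $\sigma^{\max}$, and there are at most $n_F$ of them. Since $s$ minimizes a maximum of continuously differentiable functions, there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ and
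\[
\sum_i\lambda_i\nabla_s\mathcal T_i(x,s)+\frac{(p+1)\sigma}{p!}\|s\|^{p-1}s=0 .
\]
By~\eqref{v} and~\eqref{taylor}, $\|v(x+s)\|\le\frac{(p+1)\sigma^{\max}+pL}{p!}\|s\|^p$. It remains to insert this in the test and to use $\sigma\ge\sigma_0$.
\end{proof}

\section{BHOP: a Batched High-Order algorithm for Pareto-front reconstruction}\label{sec:bhop}
Algorithm BHOP maintains a set $X$ of mutually nondominated $\eps$-stationary points. We say that a grid point is \emph{covered} if it belongs to $G(F(X))$. The algorithm looks for uncovered grid points that are reached by a model or by a previously evaluated point, such as a trial point rejected by RS. If there are few of them, it stops. Otherwise it evaluates a batch of new points and refines them.

\begin{algorithm}[ht]
\caption{BHOP}
\begin{algorithmic}[1]
\State \textbf{given} $X_0$, $\rho$ and $\eps,\gamma,\nu>0$, set $q=\lfloor\gamma/\nu^m\rfloor+1$ and $\sigma=\sigma_0$
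\State evaluate $X_0$ and let $X$ be the nondominated points of \texttt{Refine}$(X_0)$, without pruning\label{l:init}
\Loop
\State let $E$ be the set of all points evaluated so far
\State set $W=G\bigl(\{M_\sigma(x,s):x\in X,\ s\in\R^n\}\cup F(E)\bigr)\setminus G(F(X))$\label{l:W}
\State \textbf{if} $|W|<q$ \textbf{then return} $X$
\State choose $W'\subseteq W$ with $|W'|=q$
\State for each $w\in W'$, choose $y_w\in E$ with $F(y_w)\le w$,
\Statex \hspace{4em} or $y_w=x+s$ with $x\in X$ and $M_\sigma(x,s)\le w$
\State evaluate the batch $Y=(y_w)_{w\in W'}$ \Comment{one iteration}
\If{$F(y_w)\le w$ for all $w\in W'$} \Comment{the batch is accepted}
\State let $X$ be the nondominated points of $X\cup\texttt{Refine}(Y)$, with pruning
\Else
\State set $\sigma\leftarrow\sigma/\delta$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The set $W$ is finite because the models are bounded below. Membership in $W$ is decided by solving~\eqref{sub}, which needs no new evaluation.

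The refinement starts one descent sequence, called a \emph{run}, from each entry of the batch. Pruning prevents different runs from repeating the same work. If $F(x)\le\rho-\nu\one$, the \emph{cell} $w(x)$ of $x$ is the smallest grid point $w\ge F(x)$. Only one run, the \emph{owner} of the cell, may start searches from it. Initially no cell has an owner, and ownership persists from one call to the next.

\begin{algorithm}[ht]
\caption{\texttt{Refine}$(Y)$}
\begin{algorithmic}[1]
\State set $Z=\emptyset$ and start one active run at each entry of $Y$
\Loop
\For{each active run in turn, with current point $x$}
\If{$\|v(x)\|\le\eps$}
\State add $x$ to $Z$ and stop the run
\ElsIf{pruning is used}
\State \textbf{if} another run owns $w(x)$ \textbf{then} stop this run \textbf{else} make it the owner of $w(x)$
\EndIf
\EndFor
\State \textbf{if} no run is active \textbf{then return} $Z$
\State in all active runs simultaneously, set $x\leftarrow\texttt{RS}(x)$ \Comment{one iteration}
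\EndLoop
\end{algorithmic}
\end{algorithm}

Every execution of either line marked ``one iteration'' is counted. Thus, as in HOP, an iteration applies at most one search to each point, and it can be carried out in at most $n_F$ rounds of simultaneous evaluations.

\subsection{Progress made by a batch}
Let
\[
h:=c\,\eps^{(p+1)/p}.
\]
Suppose that a run visits $x^0,\ldots,x^t$. Searches were started at $x^0,\ldots,x^{t-1}$, so these points are not $\eps$-stationary. Proposition~\ref{prop:rs} shows that $F$ is nonincreasing along the run and that
\begin{equation}\label{run}
F(x^j)\le F(x^{j-1})-h\one,\qquad j=1,\ldots,t-1.
\end{equation}
Since $F(x^0)\le\rho$, every call of \texttt{Refine} ends within $1+\Delta/h$ iterations. A run of an accepted batch starts below a grid point, so its cells are well defined.

We first show that pruning loses nothing on the grid.

\begin{proposition}\label{prop:cover}
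After each update of $X$, every cell visited so far by a run of an accepted batch is covered.
\end{proposition}
\begin{proof}
Every point ever added to $Z$ is weakly dominated by a point of the current $X$. Suppose that some visited cell is uncovered, and let $w$ be minimal among such cells with respect to $\le$. A point that visited $w$ was not added to $Z$, so $w$ has an owner. The last point $x$ of the owner satisfies $F(x)\le w$, and hence was not added to $Z$ either. The owner of $w$ was therefore stopped because another run owned $w(x)$. It follows that $w(x)\le w$ and $w(x)\ne w$. By minimality $w(x)$ is covered. Then so is $w$, a contradiction.
\end{proof}

The next proposition gives the two estimates that drive the iteration bound.

\begin{proposition}\label{prop:gain}
Suppose that the refinement of an accepted batch takes $t$ iterations, and let $g$ be the resulting increase of $\nu^m|G(F(X))|$. Then
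\[
g\ge q\nu^m>\gamma\qquad\text{and}\qquad t\le1+\frac{g^{1/m}}h\le1+\frac{g}{\gamma^{(m-1)/m}h}.
\]
\end{proposition}
\begin{proof}
Covered grid points remain covered. For each $w\in W'$, the cell of $y_w$ is below $w$. By Proposition~\ref{prop:cover}, all $q$ points of $W'$ become covered, which proves the first claim.

For the second claim, we may assume $t\ge1$. Some run, started at $y_w$ say, performs $t$ searches. By~\eqref{run} it visits a point $x$ with $F(x)\le w-(t-1)h\one$. Let $j=\lfloor(t-1)h/\nu\rfloor$. The cell of $x$ is below $w-j\nu\one$. By Proposition~\ref{prop:cover}, the $(j+1)^m$ grid points of $[w-j\nu\one,w]$ are covered after the update. None of them was covered before, because $w$ was not. Therefore
\[
g\ge((j+1)\nu)^m\ge((t-1)h)^m.
\]
The last inequality of the statement follows from $g>\gamma$.
\end{proof}

\begin{proposition}\label{prop:searches}
The runs of all accepted batches together call RS at most $\HIbar\,\nu^{-m}(1+\nu/h)$ times.
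\end{proposition}
\begin{proof}
Visited cells belong to $G(F(\R^n))$, so there are at most $\HIbar\nu^{-m}$ of them by Lemma~\ref{lem:grid}. All searches from one cell are made by its owner. The values of $f_1$ at their starting points lie in an interval of length $\nu$, and they differ by at least $h$ in view of~\eqref{run}.
\end{proof}

\subsection{Worst-case complexity bounds}
We can now prove our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $\eps,\gamma,\nu>0$, and let $\kappa=(\sigma^{\max}+L)/p!$. Algorithm BHOP returns an $(\eps,\gamma+m\Delta^{m-1}\nu)$-stationary front $X$ of mutually nondominated points. More precisely, with $E$ the set of all evaluated points,
\begin{equation}\label{cert}
HI\bigl(\Nk(X)\cup F(E)\bigr)-HI(F(X))\le\gamma+m\Delta^{m-1}\nu .
\end{equation}
The numbers $NI$ of iterations and $NF$ of evaluations satisfy
\begin{align*}
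NI&\le n_F+\frac{2\HIbar}\gamma+\frac1h\Bigl(\Delta+\frac{\HIbar}{\gamma^{(m-1)/m}}\Bigr),\\
NF&\le(n_F+1)\Bigl[|X_0|\Bigl(1+\frac\Delta h\Bigr)+\frac{\HIbar}{\nu^m}\Bigl(1+\frac\nu h\Bigr)+\frac\gamma{\nu^m}+1\Bigr],
\end{align*}
where $h=c\,\eps^{(p+1)/p}$ and $\sigma^{\max}$, $n_F$, $c$ are given in~\eqref{consts}.
\end{theorem}
\begin{proof}
By~\eqref{sandwich}, every batch formed with $\sigma\ge L$ is accepted. Hence $\sigma\le\sigma^{\max}$ throughout, and at most $n_F-1$ batches are rejected. Let $g_j$ and $t_j$ be the quantities of Proposition~\ref{prop:gain} for the $j$th accepted batch. Lemma~\ref{lem:grid} gives $\sum_jg_j\le\HIbar$. So there are at most $\HIbar/(q\nu^m)\le\HIbar/\gamma$ accepted batches, and the algorithm terminates. Moreover,
\[
NI\le\Bigl(1+\frac\Delta h\Bigr)+(n_F-1)+\sum_j(1+t_j)
\le n_F+\frac\Delta h+\sum_j\Bigl(2+\frac{g_j}{\gamma^{(m-1)/m}h}\Bigr),
\]
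which proves the bound on $NI$.

Line~\ref{l:init} uses at most $|X_0|+n_F|X_0|(1+\Delta/h)$ evaluations. The rejected batches contain at most $(n_F-1)q$ points in total, and the accepted ones at most $\HIbar\nu^{-m}$. All other evaluations occur in the searches counted in Proposition~\ref{prop:searches}, each of which uses at most $n_F$. Adding these numbers proves the bound on $NF$.

Properties (a) and (b) of Definition~\ref{def:front} hold after line~\ref{l:init}, and each update preserves them. To prove~\eqref{cert}, consider the final $X$, $\sigma$ and $W$. Given $y\in\R^n$, let $x\in X$ be a nearest point to $y$. By~\eqref{sandwich},
\[
M_\sigma(x,y-x)\le F(y)+\kappa\dist(y,X)^{p+1}\one .
\]
Thus $G(\Nk(X)\cup F(E))\subseteq G(F(X))\cup W$. Since $\nu^m|W|\le\nu^m(q-1)\le\gamma$, the two inequalities of Lemma~\ref{lem:grid} give~\eqref{cert}, and hence (c).
\end{proof}

\begin{corollary}\label{cor:main}
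Let $\eps^{(p+1)/p}\le\gamma\le1$ and $\nu=\gamma$. Algorithm BHOP returns an $(\eps,\bigO(\gamma))$-stationary front with
\[
NI=\bigO\bigl(\gamma^{-(m-1)/m}\eps^{-(p+1)/p}\bigr),\qquad
NF=\bigO\bigl((|X_0|+\gamma^{-(m-1)})\eps^{-(p+1)/p}\bigr).
\]
\end{corollary}
\begin{proof}
Use $1/\gamma\le\eps^{-(p+1)/p}$ in Theorem~\ref{th:main}.
\end{proof}

For a fixed $X_0$, the two ends of this range compare with~\cite[Theorem~1]{HOP} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\hline
 & Iterations & Evaluations & Gap\\\hline
HOP & $\bigO(\eps^{-m(p+1)/p})$ & $\bigO(|X(\eps)|\eps^{-m(p+1)/p})$ & no guarantee\\
BHOP, $\gamma=\eps^{(p+1)/p}$ & $\bigO(\eps^{-(2-1/m)(p+1)/p})$ & $\bigO(\eps^{-m(p+1)/p})$ & $\bigO(\eps^{(p+1)/p})$\\
BHOP, $\gamma$ fixed & $\bigO(\eps^{-(p+1)/p})$ & $\bigO(\eps^{-(p+1)/p})$ & $\bigO(\gamma)$\\\hline
\end{tabular}
\end{center}
With cubic regularization, for instance, the iteration exponent in the second row is below $3$ for every $m$, whereas that of HOP is $3m/2$.

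\begin{remark}
Global minimization is needed only for~\eqref{cert}. In RS it suffices that $M_\sigma(x,s)\le F(x)$ and that some convex combination of the model gradients have norm at most a fixed multiple of $\|s\|^p$. This changes only the constant $c$ in Proposition~\ref{prop:rs}. Likewise, if line~\ref{l:W} finds only a subset of $W$, the proofs of (a), (b) and of both complexity bounds are unchanged.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
Both lower bounds use a long path in the image space on which no point is weakly dominated by an earlier one.

Given an integer $\ell\ge2$, let $B=\ell^m-1$. Enumerate $\{0,\ldots,\ell-1\}^m$ as $z^0=0,z^1,\ldots,z^B$ so that each difference $z^{k+1}-z^k$ is either $e_m$ or $\pm e_j$ with $j<m$. Such an enumeration exists by induction on $m$: traverse the successive layers alternately forwards and backwards along the enumeration in dimension $m-1$. Define
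\[
\Lambda u:=(u_1-u_m,\ \ldots,\ u_{m-1}-u_m,\ -u_1-\cdots-u_m)^T.
\]
Then $\Lambda e_m=-\one$, $\Lambda e_j=e_j-e_m$ for $j<m$, and $\|\Lambda u\|_\infty\le\|u\|_1$.

\begin{lemma}\label{lem:Lambda}
If $u_m\ge0$, then $\min_i(\Lambda u)_i\le-\|u\|_1/(2m)$.
\end{lemma}
\begin{proof}
Let $a=-\min_i(\Lambda u)_i$. The entries of $\Lambda u$ have mean $-u_m$, so $a\ge0$. Also $u_j\ge-a$ for $j<m$, and $\sum_ju_j\le a$. Hence $\|u\|_1\le a+2(m-1)a$.
\end{proof}

We also fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$.

\subsection{Arbitrary algorithms}
A \emph{$Q$-parallel algorithm} works in rounds. In each round it chooses at most $Q$ points, as a function of a random seed and of earlier answers, and receives $F$ and all its derivatives there. It finally returns at most $Q$ points, which need not have been queried.

In our hard problem, condition (c) forces the returned set to reach the end of the path, while condition (b) makes each edge of the path expensive. We first smooth the path. The letter $K$ denotes constants that depend only on $p$ and $m$.

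\begin{lemma}\label{lem:curve}
There is a $C^\infty$ curve $C\colon\R\to\R^m$ with $\|C^{(p+1)}\|_\infty\le K$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\|C(\tau)\|_\infty\le m\ell$ for $\tau\ge-1$, and $C(\tau)$ is a positive multiple of $\one$ for $\tau<-1$;
\item $\max_i\bigl(C_i(\tau')-C_i(\tau)\bigr)\ge\min\{\tau-\tau',1/4\}/(2m)$ whenever $\tau'\le\tau\le B-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $z^k=ke_m$ for $k<0$ and $z^k=z^B$ for $k>B$. Let $z(\tau)$ be the piecewise linear interpolant, and let $\bar z$ be its convolution with a fixed smooth probability density supported in $[-1/8,1/8]$. Put $C=\Lambda\bar z$. Item (i) is immediate. Since $z$ is $1$-Lipschitz for $\|\cdot\|_1$, the derivative bound holds and $\|\bar z(\tau)-z(\tau)\|_1\le1/8$.

The last coordinate of $\bar z$ is nondecreasing. By Lemma~\ref{lem:Lambda}, item (ii) therefore follows from
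\[
\|\bar z(\tau)-\bar z(\tau')\|_1\ge\min\{\tau-\tau',1/4\}.
\]
Along two consecutive edges, each coordinate of $z$ is monotone. Non-consecutive edges are disjoint lattice edges and are at distance at least $1$. Thus $\|z(\tau)-z(\tau')\|_1\ge\min\{\tau-\tau',1\}$, which settles the case $\tau-\tau'\ge1/2$. Otherwise, the interval $[\tau'-1/8,\tau+1/8]$ corresponds to at most two consecutive edges. No cancellation then occurs in the convolution, and $\|\bar z(\tau)-\bar z(\tau')\|_1=\tau-\tau'$.
\end{proof}

Next we attach $T\ge1$ links of a chain to each edge. The chain, and its composition with a bounded map, follow the pattern of~\cite{CDHS}. We modify the construction so that the links are switched on as $\tau$ grows, and so that the function is small at all of its approximate stationary points.

Let $N=(B-2)T$ and $\omega_i(\tau)=\psi(\tau+1-\lceil i/T\rceil)$ for $i=1,\ldots,N$. These weights are nonincreasing in $i$. They all vanish at $\tau=0$, and they all equal $1$ for $\tau\ge B-2$. At any $\tau$, all but at most $T$ of them have value $0$ or $1$ and zero derivatives of every order.

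Fix a $C^\infty$ function $\varphi$ that vanishes on $(-\infty,-2]$, is constant on $[4,\infty)$, and satisfies $0\le\varphi'\le2$, with $\varphi'=2$ on $[-1,3]$. The sign of $\varphi'(u)-u$ shows that
\[
a:=\max_{u\in\R}\{\varphi(u)-u^2/2\}=\varphi(2)-2.
\]
Given distinct indices $J=(j_1,\ldots,j_N)$ in $\{1,\ldots,d\}$ and $S>0$, define, for $u\in\R^N$ and $y\in\R^d$,
\begin{gather*}
H(\tau,u):=\sum_{i=1}^N\omega_i(\tau)\bigl[a-\psi(u_{i-1})\varphi(u_i)\bigr]\quad(\text{with }u_0:=2),\qquad
\Pi(y):=\Bigl(1-\psi\Bigl(\frac{\|y\|^2}{2S^2}\Bigr)\Bigr)y,\\
P_J(\tau,y):=\tfrac12\|y\|^2+H\bigl(\tau,(\Pi(y)_{j_1},\ldots,\Pi(y)_{j_N})\bigr).
\end{gather*}
Note that $\Pi(y)=y$ for $\|y\|\le S$, and that $\|\Pi(y)\|^2\le2S^2$ for all $y$.

\begin{proposition}\label{prop:chain}
There are $K_0,K_1\ge1$, depending only on $p$, such that the following holds for $S=K_0\sqrt N$.
\begin{enumerate}[label=(\roman*),nosep]
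\item $P_J\ge0$ and $P_J(0,0)=0$.
\item $|\partial_\tau P_J|\le K_1T$, and $\|\partial_\tau^\alpha\nabla_y^\beta P_J\|\le K_1T^{\max\{0,1-\beta/2\}}$ whenever $\alpha+\beta=p+1$.
\item If $\|\nabla_yP_J(\tau,y)\|\le1$, then $P_J(\tau,y)\le K_1T$. If moreover $\tau\ge B-2$, then $\Pi(y)_{j_N}\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each term of $H$ is bounded, has bounded derivatives, and depends on $u$ only through $u_{i-1}$ and $u_i$. The number of terms that contribute to $\partial_\tau^\alpha H$ is at most $N_\alpha$, where $N_0=N$ and $N_\alpha=T$ for $\alpha\ge1$. For total order at most $p+1$, this gives
\begin{equation}\label{Hbounds}
|\partial_\tau^\alpha H|\le KN_\alpha,\qquad\|\partial_\tau^\alpha\nabla_uH\|\le K\sqrt{N_\alpha},\qquad\|\partial_\tau^\alpha\nabla_u^\beta H\|\le K\quad(\beta\ge2).
\end{equation}
For the last bound, the value of the tensor at unit vectors $s^1,\ldots,s^\beta$ is at most a constant times $\sum_i\prod_{k=1}^\beta(|s^k_{i-1}|+|s^k_i|)$, with $s_0^k=0$, and we apply the Cauchy--Schwarz inequality to two of the factors. Also $\|\nabla^j\Pi\|\le KS^{1-j}$ for $1\le j\le p+1$, by scaling.

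If $\|y\|\ge S$, then $P_J\ge S^2/2-KN$ and $\|\nabla_yP_J\|\ge S-K\sqrt N$. Choose $K_0$ so that the first quantity is nonnegative and the second exceeds $1$. For (i) and (iii) it then suffices to consider $\|y\|<S$. There, with $u_i=y_{j_i}$,
\begin{equation}\label{Psum}
P_J=\sum_{j\notin J}\frac{y_j^2}2+\sum_{i=1}^N\Bigl(\frac{u_i^2}2+\omega_i\bigl[a-\psi(u_{i-1})\varphi(u_i)\bigr]\Bigr).
\end{equation}

(i) Every summand in~\eqref{Psum} is nonnegative, because $\varphi\ge0$, $\omega_i,\psi\in[0,1]$ and $a-\varphi(u_i)\ge-u_i^2/2$. All summands vanish at $(0,0)$.

(ii) The bound on $\partial_\tau P_J$ and the cases $\beta\le1$, in which $\alpha\ge1$, follow from~\eqref{Hbounds}. Let $\beta\ge2$. In the chain rule, the term that contains $\partial_\tau^\alpha\nabla_uH$ is at most $K\sqrt N S^{1-\beta}\le K$. The other terms, and the derivatives of $\|y\|^2/2$, are bounded by constants.

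(iii) With $\omega_{N+1}=0$, the partial derivative with respect to $u_i$ is
\[
g_i=u_i-\omega_i\psi(u_{i-1})\varphi'(u_i)-\omega_{i+1}\psi'(u_i)\varphi(u_{i+1}).
\]
We have $|g_i|\le1$, and both subtracted terms are nonnegative and bounded. Hence $-1\le u_i\le K$.

We show by induction that $u_i=2+g_i\ge1$ whenever $\omega_i=1$. For such an $i$, we have $\psi(u_{i-1})=1$ by the induction hypothesis or because $u_0=2$. If $u_i<1$, then $\varphi'(u_i)=2$ and so $u_i\ge g_i+2\ge1$, which is impossible. Thus $u_i\ge1$ and $\psi'(u_i)=0$. Then $u_i=g_i+\varphi'(u_i)\le3$, whence $\varphi'(u_i)=2$, as claimed. This proves the second assertion of (iii).

If $\omega_i=1$, the $i$th summand in~\eqref{Psum} therefore equals $(u_i-2)^2/2=g_i^2/2$. If $\omega_i=0$, then $\omega_{i+1}=0$ and $u_i=g_i$, so the summand again equals $g_i^2/2$. For $j\notin J$, the partial derivative is $y_j$. All these summands add up to at most $\|\nabla_yP_J\|^2/2\le1/2$. At most $T$ summands remain, and each is bounded by a constant.
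\end{proof}

\begin{theorem}\label{th:lower}
Fix $m\ge2$, $p\ge1$ and $L,\Delta,\kappa>0$. There are $c_0,c_1>0$ with the following property. Let $Q\ge1$, and let $\eps,\gamma>0$ satisfy $\gamma\le c_0$ and $\eps^{(p+1)/p}\le c_0\gamma^{1/m}$. If $n$ is large enough, then for every $Q$-parallel algorithm that uses fewer than
\[
c_1\,\gamma^{-(m-1)/m}\eps^{-(p+1)/p}
\]
rounds there is a problem satisfying Assumption~\ref{ass}, with $X_0=\{0\}$ and $\rho=(\Delta/2)\one$, on which the algorithm returns an $(\eps,\gamma)$-stationary front with probability at most $1/2$. This problem also satisfies $F(x)<\rho$ at every point $x$ that is not dominated by $0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the problems.} Let $n=d+1$. For $(t,x)\in\R\times\R^d$, set
\[
F_J(t,x):=\lambda R^{p+1}C(t/R)+\lambda r^{p+1}P_J(t/R,x/r)\,\one .
\]
Suppose that $1\le T\le(R/r)^{p+1}$. By Proposition~\ref{prop:chain}(ii), a derivative of the second term of order $\alpha$ in $t$ and $\beta=p+1-\alpha$ in $x$ has norm at most
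\[
\lambda K_1(r/R)^\alpha T^{\max\{0,1-\beta/2\}}\le\lambda K_1.
\]
For $\beta=1$ this uses $p\ge(p+1)/2$. Together with Lemma~\ref{lem:curve}, this shows that the $p$th derivatives of the objectives are $L$-Lipschitz for a suitable $\lambda>0$ that depends only on $L$, $p$ and $m$. Fix this $\lambda$, and fix $\theta\in(0,1/4]$ with $\kappa\theta^p\le\lambda/(8m)$. With $\zeta=\gamma^{1/m}$, define $\mu,R,r,T,\ell$ by
\[
\mu=\lambda R^{p+1}=\frac{8m\zeta}\theta,\qquad\lambda r^p=\eps,\qquad
T=\Bigl\lfloor\frac\zeta{2K_1\lambda r^{p+1}}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac\Delta{8m\mu}\Bigr\rfloor .
\]
Since $\zeta\le\mu$, we have $T\le(R/r)^{p+1}$. For small $c_0$ we also have $T\ge1$ and $\ell\ge2$. Hence, for some $c_1>0$,
\[
N=(\ell^m-3)T\ge c_1\zeta^{-(m-1)}\eps^{-(p+1)/p}.
\]
Note that $\mu m\ell\le\Delta/8$. By Lemma~\ref{lem:curve}(i) and Proposition~\ref{prop:chain}(i), we have $F_J\ge-(\Delta/8)\one$ and $F_J(0)\le(\Delta/8)\one$, and any two objectives differ by at most $\Delta/4$ at each point. So Assumption~\ref{ass} holds. At a point not dominated by $0$, one objective is at most $\Delta/8$, and hence all are at most $3\Delta/8$.

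\emph{Step 2: a stationary front reaches the end of the chain.} We use the coordinates $\tau=t/R$ and $y=x/r$. Let $X$ be an $(\eps,\gamma)$-stationary front, and let $(\tau,y)$ be a point of $X$ with the largest first coordinate. By Lemma~\ref{lem:curve}(ii) and Proposition~\ref{prop:chain}(i), a point with negative first coordinate does not weakly dominate $0$. So (a) implies $\tau\ge0$. All objectives have the same gradient with respect to $x$, namely $\eps\nabla_yP_J$. Thus (b) and~\eqref{v} imply $\|\nabla_yP_J(\tau,y)\|\le1$.

Suppose that $\tau<B-2$. Proposition~\ref{prop:chain}(ii)--(iii) gives $\lambda r^{p+1}P_J(\tau+\theta,y)\le2K_1T\lambda r^{p+1}\le\zeta$. In the original coordinates, the point $(\tau+\theta,y)$ is within distance $\theta R$ of $X$, and $\kappa(\theta R)^{p+1}\le\zeta$. Hence $\Nk(X)$ contains a vector that is at most
\[
b:=\mu C(\tau+\theta)+2\zeta\one .
\]
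On the other hand, by Lemma~\ref{lem:curve}(ii) and $P_J\ge0$, each point of $X$ has an objective $i$ whose value is at least
\[
\mu C_i(\tau+\theta)+\frac{\mu\theta}{2m}=b_i+2\zeta.
\]
Since $b+2\zeta\one\le(\mu m\ell+\mu)\one\le\rho$, the cube $[b,b+2\zeta\one)$ lies in $D(\Nk(X))\setminus D(F_J(X))$. Its volume is $2^m\gamma$, which contradicts (c). Therefore $\tau\ge B-2$, and $\Pi(y)_{j_N}\ge1$ by Proposition~\ref{prop:chain}(iii).

\emph{Step 3: each round reveals only one link.} Draw $J$ uniformly at random. Say that a point \emph{hits} the index $j$ if $\Pi(y)_j\ge1/2$. A point hits at most $8S^2$ indices. Let $F^{(k)}$ be obtained from $F_J$ by deleting the products $\psi(u_{i-1})\varphi(u_i)$ with $i>k$. It depends on $J$ only through $j_1,\ldots,j_k$. It also coincides with $F_J$ near every point that hits none of $j_k,\ldots,j_N$.

Consider an algorithm with fewer than $N$ rounds. Add empty rounds if necessary, and regard its output as the queries of round $N$. Fix the seed and simulate the algorithm, answering round $k$ with $F^{(k)}$. The simulated queries of round $k$ depend only on $j_1,\ldots,j_{k-1}$. Conditionally on these indices, each later index is uniform on at least $d-N$ values. So the probability that, for some $k$, a query of round $k$ hits one of $j_k,\ldots,j_N$ is at most
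\[
\frac{8S^2QN^2}{d-N},
\]
which is at most $1/2$ for large $d$. Outside this event, induction on $k$ shows that the true execution coincides with the simulation. Then no returned point hits $j_N$, and by Step~2 the output is not an $(\eps,\gamma)$-stationary front. Averaging over the seed yields one $J$ for which the success probability is at most $1/2$.
\end{proof}

By Theorem~\ref{th:main}, BHOP is a $Q$-parallel algorithm with $Q$ independent of $n$, and it uses at most $1+n_F\,NI$ rounds. Theorem~\ref{th:lower} holds for every $\kappa$, and multiplying $\gamma$ by a constant does not change the order of its bound. Hence the iteration bound of Corollary~\ref{cor:main} is optimal for all sufficiently small $\gamma\ge\eps^{(p+1)/p}$, even under the additional boundedness assumption of~\cite{HOP}. In particular, the exponent $(2-1/m)(p+1)/p$ cannot be lowered. For fixed small $\gamma$, the evaluation bound is optimal in $\eps$ as well.

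\subsection{Algorithm HOP}
We recall HOP~\cite{HOP} in the admissible case where models are minimized exactly and every search starts with the parameters $\sigma_1=\cdots=\sigma_m=\sigma_0$. At iteration $k$, a search is run from each non-stationary $x\in X_k$. It computes a minimizer $s$ of
\[
\max_i\Bigl\{\mathcal T_i(x,s)-f_i(x)+\frac{\sigma_i}{p!}\|s\|^{p+1}\Bigr\},
\]
and accepts $x+s$ if each $f_i$ decreases by at least $\eta\sigma_i\|s\|^{p+1}/p!$. Otherwise, it divides by $\delta$ the parameters of the objectives that failed, and tries again. A rejected point is kept if, for each $y$ in $X_k$ or kept earlier in that search, some $i$ satisfies $f_i(x+s)\le f_i(y)-\eta\sigma_i\|s\|^{p+1}/p!$, with the parameters that produced $s$. The set $X_{k+1}$ consists of the nondominated points among $X_k$, the accepted points and the kept points.

Let $K'_\eps$ be the set of iterations in which some accepted point has $\|v\|\ge\eps$. This is the set whose size is bounded in~\cite[Theorem~1]{HOP}.

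\begin{theorem}\label{th:hop}
Fix $m\ge2$, $p\ge1$, $\sigma_0$, $\eta$ and $\delta$. There are $L,\bar f,c_2>0$ with the following property. For every small $\eps>0$, there are an integer $B\ge c_2\eps^{-m(p+1)/p}$ and a problem with $n=1$, $|X_0|=2$, $|f_i|\le\bar f$ and $L$-Lipschitz $p$th derivatives such that, for all $k=0,\ldots,B-1$,
\begin{enumerate}[label=(\roman*),nosep]
\item $k\in K'_\eps$, and $X_k$ contains a point that is not $\eps$-stationary;
\item HOP makes at least $2^k$ evaluations at iteration $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\alpha=\delta^{1/p}$, $\beta=\min\{\alpha,1-\alpha\}/10$ and $\xi(s)=\eta\sigma_0s^{p+1}/p!$. Define $r$ by $(p+1)\sigma_0(\beta r)^p/p!=\eps$, and assume $r\le1/2$. Take the path $z^0,\ldots,z^B$ with $\ell=\lceil r^{-(p+1)}\rceil$, so that $B$ has the required size.

We prescribe $F$ at finitely many \emph{nodes}. Each node $x$ has a \emph{scale} $r_x\ge0$. There we set $f_i'(x)=-(p+1)\sigma_0r_x^p/p!$ for all $i$, and we set the derivatives of orders $2,\ldots,p$ to zero. If $r_x>0$, the first trial point from $x$ is $x+r_x$. If it is rejected, the second one is $x+\alpha r_x$. Either of them is accepted if it decreases all objectives by $\xi(r_x)$.

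\emph{The path.} For $k=0,\ldots,B$, take the nodes $a_k=kr$, $a_k'=a_k+\alpha r$ and $a_k''=a_k'+\beta r$. Their scales are $r$, $\beta r$ and $0$, and their values are
\[
F(a_k)=3\xi(r)\Lambda z^k,\qquad F(a_k')=F(a_k)-\xi(r)\one,\qquad F(a_k'')=F(a_k)-2\xi(r)\one .
\]
All entries are at most $8m\sigma_0$ in absolute value. For $j\le k$, the integer vector $\Lambda(z^{k+1}-z^j)$ has a negative entry by Lemma~\ref{lem:Lambda}. So $a_{k+1}$ improves on each of $a_j,a_j',a_j''$ by at least $\xi(r)$ in some objective.

\emph{The tree.} Take the root $-2$, with scale $r$ and value $20m\sigma_0(e_1-e_2)$. Each tree node $x$ of depth less than $B$ has two children of scale $\beta r_x$, given by
\[
F(x+r_x)=F(x)+3\xi(r_x)(e_1-e_2),\qquad F(x+\alpha r_x)=F(x)-\xi(r_x)\one .
\]
The descendants of a child lie within $2\beta r_x$ to its right, and their values differ from its value by at most $\xi(r_x)/2$ in each entry. Hence, of two nodes in different branches below $x$, each improves on the other by at least $\xi(r_x)$ in $f_1$ or $f_2$. By the choice of the root value, the same holds, with $\xi(r)$, for a tree node and a path node. The tree lies in $[-2,-1]$.

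\emph{The iterations.} Let $X_0=\{-2,a_0\}$. We claim that, for $k\le B$, the set $X_k$ consists of the tree nodes of depth $k$, the node $a_k$, and some of the nodes $a_j',a_j''$ with $j<k$. Assume this for some $k<B$.

From a tree node, the first trial increases $f_1$ and is rejected. It is kept, because it improves $f_2$ with respect to its parent by $3\xi(r_x)$ and is separated from the rest of $X_k$ as shown above. The second trial is accepted and dominates the parent. Both children are nondominated.

From $a_k$, the trial $a_{k+1}$ is accepted if $z^{k+1}-z^k=e_m$. Otherwise one objective increases, so $a_{k+1}$ is rejected but kept, and $a_k'$ is accepted. From $a_j'$, the trial $a_j''$ is accepted, and $a_j''$ is stationary. In all cases $a_{k+1}$ is nondominated. This proves the claim, and hence (ii). Item (i) follows from $\|v(a_j)\|>\|v(a_j')\|=\eps$.

\emph{Interpolation.} Add a node of scale $0$ at distance $1$ beyond each extreme node, with the same value as that node, and let $F$ be constant outside the new nodes. Consecutive nodes $x<y$ satisfy
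\begin{equation}\label{whitney}
\max\{r_x,r_y\}=\bigO(y-x),\qquad\|F(y)-F(x)\|_\infty=\bigO((y-x)^{p+1}).
\end{equation}
Indeed, consecutive path nodes are at least $\beta r$ apart and their values differ by at most $5\xi(r)$. Two tree nodes with last common ancestor $w$, which may be one of them, are at least $\beta r_w$ apart, have scales at most $r_w$, and have values within $5\xi(r_w)$. The three remaining gaps have length between $1$ and $2$, and all values and scales are bounded.

Let $A_x(t)=F(x)+F'(x)(t-x)$. On $[x,y]$, set
\[
F(t)=A_x(t)+\psi\Bigl(\frac{t-x}{y-x}\Bigr)\bigl(A_y(t)-A_x(t)\bigr).
\]
This defines a $C^\infty$ function with the prescribed derivatives. By~\eqref{whitney}, the affine function $A_y-A_x$ is $\bigO((y-x)^{p+1})$ on $[x,y]$ and has slope $\bigO((y-x)^p)$. By Leibniz's rule, $F$ and $F^{(p+1)}$ are bounded independently of $\eps$.
\end{proof}

\section{Conclusions}\label{sec:concl}
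The iteration exponent of Pareto-front reconstruction need not grow linearly with the number of objectives. Admitting new points in batches yields a set of $\eps$-stationary points with hypervolume gap $\bigO(\eps^{(p+1)/p})$ in $\bigO(\eps^{-(2-1/m)(p+1)/p})$ iterations, and no algorithm does better in high dimension. The number of evaluations is polynomial in $1/\eps$ for fixed $m$, whereas that of HOP can be exponential.

Two questions remain open. We have not shown that the evaluation bound $\bigO(\eps^{-m(p+1)/p})$ is optimal when $\gamma=\eps^{(p+1)/p}$. Moreover, the stopping test of BHOP may solve many model subproblems, and it would be useful to certify a small gap at a lower arithmetic cost.

\begin{thebibliography}{99}
\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163:359--368, 2017.
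\bibitem{CDM} L.~Calder\'on, M.~A. Diniz-Ehrhardt and J.~M. Mart\'inez. On high-order model regularization for multiobjective optimization. \emph{Optim. Methods Softw.}, 37, 2022.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.
\bibitem{CDL} A.~Cristofari, M.~De Santis and S.~Lucidi. On necessary optimality conditions for sets of points in multiobjective optimization. \emph{J. Optim. Theory Appl.}, 2024.
\bibitem{HOP} A.~Cristofari, M.~De Santis, S.~Lucidi and G.~Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.
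\bibitem{CDGR} A.~L. Cust\'odio, Y.~Diouane, R.~Garmanjani and E.~Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. \emph{J. Optim. Theory Appl.}, 188:73--93, 2021.
\bibitem{FS} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51:479--494, 2000.
\bibitem{FVV} J.~Fliege, A.~I.~F. Vaz and L.~N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.}, 34:949--959, 2019.
\bibitem{LMP} M.~Lapucci, P.~Mansueto and D.~Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.
\bibitem{LTDZ} M.~Laumanns, L.~Thiele, K.~Deb and E.~Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. \emph{Evol. Comput.}, 10:263--282, 2002.
\bibitem{LL} G.~Liuzzi and S.~Lucidi. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.
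\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. 41st FOCS}, 86--92, 2000.
\bibitem{PSS} L.~Paquete, T.~Schiavinotto and T.~St\"utzle. On local optima in multiobjective combinatorial optimization problems. \emph{Ann. Oper. Res.}, 156:83--97, 2007.
\bibitem{ZHTS} H.~Zhou, A.~Han, A.~Takeda and M.~Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.
\end{thebibliography}

\end{document}
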